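# Conservative Bandits on Every Time Interval: Minimax Regret under Drawdown and Rolling-Window Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conservative bandits in which the received reward must keep up with a baseline, with probability one, on time intervals that may start at any round. The main examples are a limit $D$ on the drawdown and a reward floor on every rolling window. We give a general solution for monotone sample-path constraints. It competes with the best safe policy for the true reward distributions, and its regret does not depend on the size of the constraint's state space. For $K$ arms with arbitrary distributions on $[0,1]$ and a permitted shortfall of $\beta$ per round, we prove that the minimax regret under a drawdown limit is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT\big(1+\tfrac1{\beta D}\big)}+\tfrac K\beta\Big\}\Big).$$
The same formula holds for windows of length $n$, with $D=\beta n$. The price of safety, which is additive in the usual conservative model, therefore becomes multiplicative. We also show that wrapping a no-regret algorithm in a safety test can incur linear regret under these constraints.

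## 1 Introduction

| Constraint | Algorithm | Regret bound |
|---|---|---|
| Cumulative, on means, high probability | Wu et al. (2016), Yang et al. (2022) | $\tilde O(\sqrt{KT}+K/\beta)$ |
| Cumulative, sample-path | GenCB-CMAB (Du et al. 2021) | UCB regret plus a $T$-independent term |
| Drawdown or window, sample-path | Any wrapped no-regret algorithm | $\Omega(T/D)$ for small $\beta D$ (ours) |
| Drawdown or window, sample-path | DomCB (ours) | $\tilde O\big(\sqrt{KT(1+1/(\beta D))}+K/\beta\big)$ |
| Drawdown or window, sample-path | Lower bound (ours) | the same, capped at $T$, up to logarithms |
| Any $n$-forgiving monotone constraint | DomCB (ours) | $\tilde O(\sqrt{nKT})$ |

*Table 1: Regret bounds for $K$-armed conservative bandits. The first two rows compare with the best arm, and the others with the best safe policy. The tilde hides powers of $\ln(2KT/\beta)$.*

Bandit algorithms learn by trying uncertain actions, and the resulting losses are often unacceptable in practice. Conservative bandits (Wu et al. 2016) address this by requiring the learner to earn a fixed fraction of what a default arm would earn. Du, Wang and Huang (2021) imposed this requirement on the received rewards, with certainty. Their wrapper GenCB follows a standard algorithm whenever the worst possible reward is affordable, and their bounds exceed the standard regret by a term independent of $T$. They left other practical conservative constraints as a future direction.

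The cumulative constraint protects only the start of the process. Once a good arm is found, the surplus grows linearly and the learner may lose all of it. For instance, a fund that obeys this constraint promises nothing to a client who joins in its tenth year. Such a client is protected by a *drawdown* limit, which bounds the loss over every interval, or by a floor on every *rolling window*.

These constraints never stop binding, and this changes what must be learned. The arm with the highest mean may hit the limit so often that it is nearly worthless. A good policy changes arms according to its recent losses, and it depends on the reward distributions beyond their means.

Our contributions are as follows.

- We propose DomCB, a general solution for monotone sample-path constraints, and bound its regret by two scalar parameters of the constraint.
- We determine the minimax regret under drawdown and rolling-window constraints, up to logarithms, simultaneously in $K$, $T$, $\beta$ and $D$. The cumulative constraint is the case $D=\infty$.
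- We prove that the wrapper approach does not extend to these constraints. It may collect only an $O(\beta D)$ fraction of the achievable improvement over the default arm.

### 1.1 Related Work

**Conservative Bandit Literature.** Cumulative constraints are studied by Wu et al. (2016), Kazerouni et al. (2017), Garcelon et al. (2020), Du et al. (2021) and Yang et al. (2022). Stage-wise constraints apply to each round separately and hold with high probability. They restrict either the mean reward (Moradipari et al. 2020) or the realized cost (Dragazis and Pacchiano 2026).

**Risk and Drawdown Literature.** Investment under a drawdown limit with a known model goes back to Grossman and Zhou (1993) and Cvitanić and Karatzas (1995). Risk-averse bandits use criteria of the empirical reward distribution (Sani et al. 2012; Cassel et al. 2018). Cassel et al. point out that maximum drawdown lies outside their framework because it depends on the order of the rewards. To our knowledge, no minimax regret bound was known under a sure drawdown or rolling-window constraint.

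**Reinforcement Learning Literature.** Our problems are average-reward Markov decision processes (MDPs). Tabular bounds (Jaksch et al. 2010; Zhang and Ji 2019) grow with the number of states, which is infinite here. We borrow doubling epochs from Jaksch et al., the bias span from Bartlett and Tewari (2009), and the total-variance argument from Azar et al. (2017). Optimism through stochastic dominance appears in Chen et al. (2016). Guo et al. (2019) combine monotonicity with variance-sensitive shifts of the empirical distribution.

## 2 Problem Formulation

**Conservative Bandit Problems (CBPs).** An instance $\nu=(\nu_1,\dots,\nu_K)$ consists of $K$ regular arms with unknown distributions on $[0,1]$ and means $\mu_i$. The default arm $0$ has a known constant reward $\mu_0\in(0,1)$. In round $t$ the learner plays an arm $x_t$ and receives an independent draw $r_t$ from it. Given $\alpha\in(0,1)$, put
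$$\beta=\alpha\mu_0,\qquad \ell=\mu_0-\beta,\qquad \mu_*=\max_{0\le i\le K}\mu_i,\qquad \Delta_0=\mu_*-\mu_0 .$$
The constraint of Du et al. is
$$\sum_{j=1}^t r_j\ge \ell t\qquad\text{for all }t\ge1. \tag{1}$$

**Drawdown-Constrained Bandits (DCB).** Given $D\in[\ell,\infty]$, we require (1) and
$$\sum_{j=t'+1}^{t} r_j\ge \ell\,(t-t')-D\qquad\text{for all }0\le t'<t. \tag{2}$$

**Window-Constrained Bandits (WCB).** Given an integer $n\ge1/\alpha$, set $r_j=\ell$ for $j\le0$ and require
$$\sum_{j=t-n+1}^{t} r_j\ge \ell n\qquad\text{for all }t\ge1. \tag{3}$$
This also implies (1). In WCB we write $D=\beta n$.

**Regret.** An algorithm is *safe* if it satisfies the constraint almost surely on every instance. An algorithm with horizon $T$ plays the default arm afterwards. Let $\mathrm{OPT}_T(\nu)$ be the largest expected $T$-round reward on $\nu$ of any safe algorithm, including those designed for $\nu$. The regret is
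$$\mathcal R_T=\mathrm{OPT}_T(\nu)-\mathbb E\sum_{t=1}^T r_t .$$
The benchmark $T\mu_*$ is unattainable for fixed finite $D$. With nondegenerate Bernoulli arms, runs of zeros force a constant fraction of default pulls.

**Monotone Constraints.** A *monotone constraint* consists of a partially ordered state space $\mathcal W$, an initial state $w_0$, an update rule $w_t=\Phi(w_{t-1},r_t)$, and a set $\mathcal G\subseteq\mathcal W$, all measurable. We require that $\Phi$ is nondecreasing in both arguments and that $\mathcal G$ is upward closed. The *gate is open* in round $t$ if $w_{t-1}\in\mathcal G$. An algorithm is *admissible* if, almost surely on every instance, it plays regular arms only when the gate is open.

Both problems have this form.

- In DCB, $w_0=0$ and $\Phi(w,r)=\min\{D,(w+r-\ell)^+\}$. The gate is open when $w\ge\ell$.
- In WCB, the state lists the last $n-1$ rewards. The gate is open when, for every $j\le n-1$, the sum of $\mu_0-r$ over the last $j$ rewards is at most $D-\mu_0$.

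**Lemma 1.** *In DCB and WCB, an algorithm is safe if and only if it is admissible.*

For a general monotone constraint, we define $\mathrm{OPT}_T$ using admissible algorithms. All proofs not given in the main text are in the supplementary material.

## 3 A General Solution to Monotone Constraints

We first describe planning for a known instance. Let
$$(\mathcal T_\nu h)(w)=\max_{x\text{ allowed at }w}\ \mathbb E_{r\sim\nu_x}\big[r+h(\Phi(w,r))\big],\qquad V_j^\nu=\mathcal T_\nu^{\,j}\,0 .$$
By backward induction, $\mathrm{OPT}_T(\nu)=V_T^\nu(w_0)$. Define the *recovery cost*
$$H(\nu)=\sup_{j,w,w'}\big(V_j^\nu(w)-V_j^\nu(w')\big).$$

**Lemma 2.** *Suppose $H(\nu)<\infty$.*

*(a) There is a gain $g(\nu)\in[\mu_0,\mu_*]$ with $|V_j^\nu(w)-jg(\nu)|\le H(\nu)$ for all $j$ and $w$. The gain does not decrease when arms are replaced by stochastically larger ones.*

*(b) There are nondecreasing functions $h_\nu^\pm:\mathcal W\to[0,H(\nu)]$ with $g(\nu)+h_\nu^+\le\mathcal T_\nu h_\nu^+$ and $g(\nu)+h_\nu^-\ge\mathcal T_\nu h_\nu^-$.*

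We call $\kappa(\nu)=\mu_*-g(\nu)\in[0,\Delta_0]$ the *loss rate*.

Algorithm 1 maintains a model $\tilde\nu$ whose arms stochastically dominate the true ones with high probability. By monotonicity, this one model is optimistic in all states at once. The model is built on the scale $\psi(p)=\arcsin\sqrt p$, so that rare rewards are estimated more accurately.

> **Algorithm 1: Dominance-Based Conservative Bandits (DomCB)**
>
> **Input:** a monotone constraint, $K$, $\mu_0$, $T$.
>
> 1. Set $L=3\ln(2KT)$. For each regular arm $i$, set $\tilde F_i=0$ on $[0,1)$ and $\tilde F_i(1)=1$.
> 2. **For** $t=1,\dots,T$:
>    - Let $\tilde\nu$ be the instance with distribution functions $\tilde F_1,\dots,\tilde F_K$.
>    - Play an arm $x_t$ attaining the maximum in $(\mathcal T_{\tilde\nu}h^+_{\tilde\nu})(w_{t-1})$. Observe $r_t$ and update the state.
>    - If $x_t=i$ is regular and its number of pulls $N$ is a power of two, let $\hat F_i$ be its empirical distribution function. On $[0,1)$, set
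>    $$\tilde F_i\leftarrow\max\Big\{\tilde F_i,\ \sin^2\!\Big(\big(\psi(\hat F_i)-2\sqrt{L/N}\big)^+\Big)\Big\}.$$

**Theorem 1.** *Let $H\ge1$ and $\Sigma$ satisfy $H(\nu)\le H$ and $H(\nu)\kappa(\nu)\le\Sigma$ for every instance $\nu$. Then DomCB is admissible, and on every instance*
$$\mathcal R_T=O\Big(\sqrt{(1+\Sigma)KTL^3}+HKL^3\Big).$$

*Proof.* Admissibility holds by construction. The model updates divide time into $O(KL)$ epochs. Let $\tilde\nu_t$ be the model in round $t$, and put $\tilde g_t=g(\tilde\nu_t)$ and $h_t=h^+_{\tilde\nu_t}$. Let $\mathbb E_t$ condition on the past and on $x_t$.

The function $f_t(r)=r+h_t(\Phi(w_{t-1},r))$ is nondecreasing, and its range has length at most $2H$. Let $\sigma_t^2$ be its variance under the true law of arm $x_t$. Let $e_t$ be its mean under the model minus its true mean, so $e_t=0$ for the default arm. Lemma 2(b) gives
$$\tilde g_t+h_t(w_{t-1})\le \mathbb E_t r_t+\mathbb E_t h_t(w_t)+e_t. \tag{4}$$

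*Estimation error.* Let $F_i$ be the distribution function of $\nu_i$. By Lemma 3 and a union bound, there is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all arms and rounds,
$$0\le\psi(F_i)-\psi(\tilde F_i)\le4\sqrt{L/N}.$$
Here $N$ is the sample size at the arm's last update, with $N=1$ before its first update. Write $N_t$ for this number for arm $x_t$. On $\mathcal E$, Lemma 4 gives
$$0\le e_t\le O\big(L\sigma_t/\sqrt{N_t}+HL/N_t\big).$$
The sum of $1/N_t$ over regular pulls is at most $K(2+\log_2T)$. Put $Y=\mathbb E[\mathbf 1_{\mathcal E}\sum_t e_t]$. The Cauchy–Schwarz and Jensen inequalities yield
$$Y=O\Big(\sqrt{KL^3\,\mathbb E\textstyle\sum_t\sigma_t^2}+HKL^2\Big). \tag{5}$$

*Total variance.* Since $0\le h_t\le H(\tilde\nu_t)$,
$$\operatorname{Var}_t h_t(w_t)\le \mathbb E_t\big[h_t(w_t)^2\big]-h_t(w_{t-1})^2+2H(\tilde\nu_t)\big(h_t(w_{t-1})-\mathbb E_th_t(w_t)\big)^+ .$$
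After taking expectations, the first two terms telescope within each epoch and contribute $O(H^2KL)$ in total.

On $\mathcal E$, the mean $\mathbb E_tr_t$ is at most the best mean of $\tilde\nu_t$. By (4), the last term is then at most $2H(\tilde\nu_t)(\kappa(\tilde\nu_t)+e_t)\le2\Sigma+2He_t$. Outside $\mathcal E$ it is at most $2H^2$. Since $\sigma_t^2\le\frac12+2\operatorname{Var}_th_t(w_t)$, we obtain
$$\mathbb E\sum_t\sigma_t^2=O\big((1+\Sigma)T+H^2KL+HY\big).$$
Substituting into (5) and solving gives $Y=O(\sqrt{(1+\Sigma)KTL^3}+HKL^3)$.

*Regret.* Sum (4) and take expectations. The terms in $h_t$ contribute $O(HKL)$, and the errors outside $\mathcal E$ contribute $O(H)$. Hence
$$\mathbb E\sum_t(\tilde g_t-r_t)=O\Big(\sqrt{(1+\Sigma)KTL^3}+HKL^3\Big). \tag{6}$$
On $\mathcal E$ we have $\tilde g_t\ge g(\nu)$. Therefore $\mathrm{OPT}_T(\nu)\le Tg(\nu)+H\le\mathbb E\sum_t\tilde g_t+1+H$. ∎

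**Remark 1.** The derivation of (6) uses the bounds $H$ and $\Sigma$ only for the models actually used. It also remains valid if the constraint used for planning changes between epochs. Theorem 1 is a statistical guarantee. For DCB with finite $D$ and with all rewards and parameters on a common grid, planning is a finite MDP. We make no efficiency claim in general.

### 3.1 Application to Drawdown-Constrained Bandits (DCB)

Refilling the budget with the default arm takes $D/\beta$ rounds, which suggests a regret that grows with $D$. In fact the recovery cost is bounded independently of $D$, and the loss rate is $\tilde O(\beta+1/D)$.

**Theorem 2.** *In DCB, every instance satisfies*
$$H(\nu)\le\frac1\beta,\qquad H(\nu)\kappa(\nu)\le3+\frac{\ln(e/\beta)}{\beta D}.$$
*Consequently, DomCB guarantees (1) and (2) and has regret*
$$\tilde O\Big(\sqrt{KT\big(1+\tfrac1{\beta D}\big)}+\tfrac K\beta\Big).$$

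**Remark 2.** The bound on $H(\nu)$ applies the last-default-pull argument of Du et al. to a known best arm. If $D\ge\ell+\ln T/(4\beta)$, inequality (7) in the proof gives $T\kappa(\nu)\le1+1/\beta$. The regret against the best arm is then $\tilde O(\sqrt{KT}+K/\beta)$. A drawdown limit of this logarithmic size can thus be added to the usual conservative model at a cost of only logarithmic factors.

### 3.2 Application to Forgiving Constraints

Call a state *fresh* if every reward sequence that leads from some state to an open gate also leads from this state to an open gate. A monotone constraint is *$n$-forgiving* if $n$ consecutive default pulls always produce a fresh state.

**Theorem 3.** *For an $n$-forgiving monotone constraint, $H(\nu)\le n\Delta_0$, and DomCB has regret $\tilde O(\sqrt{nKT})$.*

**Remark 3.** Examples include WCB, a cap on the number of below-default rewards in any $n$ rounds, and any finite combination of $n$-forgiving rules. The rate is optimal over this class up to logarithms, by Theorem 5 with $\mu_0=1/2$, $\alpha=1/n$ and $D=\ell$.

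### 3.3 Application to Window-Constrained Bandits (WCB)

In WCB, a burst of losses can close the gate for about $n$ rounds. To prevent this during early exploration, we add a first phase when $D\ge4$. While $\Delta_0(\tilde\nu)>\ln(eT)/D$, DomCB plans with and obeys the stricter DCB constraint with parameters $\alpha/2$ and $D/2$. Afterwards it uses the WCB constraint. The model means never increase, so there is at most one switch.

**Theorem 4.** *In WCB, this version of DomCB guarantees (3) and has regret*
$$\tilde O\Big(\sqrt{KT\big(1+\tfrac1{\beta^2n}\big)}+\tfrac K\beta\Big).$$

**Remark 4.** The state has $n-1$ continuous coordinates, yet the bound improves as $n$ grows.

## 4 Lower Bounds

In this section and its proofs, $\alpha\le1/2$, and constants may depend on $\mu_0$ only.

### 4.1 The Minimax Regret of DCB and WCB

**Theorem 5.** *Let $K\ge3$ and $T\ge2/\alpha$. For every safe algorithm in DCB, there is an instance with*
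$$\mathcal R_T\ge c\,\min\Big\{T,\ \sqrt{KT\big(1+\tfrac1{\beta D}\big)}+\tfrac K\beta\Big\}.$$
*In WCB the same holds with $c/\ln^2(e/\beta)$ in place of $c$.*

**Remark 5.** The hard instance has one fast arm and $K-1$ slow arms. A slow arm pays exactly $\mu_0$ in most rounds, and a good slow arm helps the learner escape from deep drawdowns. Its rare losses have a large effect on the gain and are hard to estimate.

The proof does not require the optimal policy. Until the learner identifies the best slow arm, the rewards it sees are dominated by those of one fixed inferior instance. Monotonicity turns this domination into regret.

### 4.2 Failure of No-Regret Wrappers

**Theorem 6.** *Let $K\ge2$ and $\beta D\le c$ for a sufficiently small $c$. In both DCB and WCB there is an instance, with a unique arm of highest mean, such that:*

- *$\mathrm{OPT}_T\ge\mu_0T+\Omega(T/D)$ for large $T$;*
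- *every safe algorithm that pulls the other regular arms $o(T)$ times in expectation has expected reward at most $\mu_0T+10\beta T+o(T)$.*

**Remark 6.** This covers GenCB with any base algorithm of sublinear regret, whatever safe rule decides when to play the default arm.

## 5 Conclusion and Future Works

We gave a general solution for monotone sample-path constraints and matching lower bounds for drawdown and rolling-window constraints. Up to logarithms, protecting every interval multiplies the $\sqrt{KT}$ rate by $\sqrt{1+1/(\beta D)}$ and leaves the additive price $K/\beta$ unchanged.

The exact logarithmic factors remain open, as does efficient planning for continuous rewards. Another direction is to treat linear and contextual arms. Theorem 6 suggests that this will require assumptions on the reward distributions beyond their means.

# Supplementary Material

## A Technical Tools

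**Fact 1.** *If $X_1,X_2,\dots$ are i.i.d. in an interval of length one with mean $\gamma>0$, then $Z=\sup_{m\ge0}(-\sum_{j\le m}X_j)$ satisfies $\Pr[Z\ge z]\le e^{-8\gamma z}$.*

Indeed, $\exp(-8\gamma\sum_{j\le m}X_j)$ is a supermartingale by Hoeffding's lemma, and the maximal inequality applies.

**Lemma 3.** *Let $\hat F$ be the empirical distribution function of $N$ independent samples from $F$, and let $L\ge1$. With probability at least $1-4\sqrt Ne^{-L}$,*
$$\sup_z|\psi(\hat F(z))-\psi(F(z))|\le2\sqrt{L/N}.$$

*Proof.* By the quantile transform we may take $F$ uniform. Jensen's inequality gives
$$\mathrm{kl}(p',p)\ge-2\ln\Big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Big)=-2\ln\cos\big(\psi(p)-\psi(p')\big)\ge\big(\psi(p)-\psi(p')\big)^2 .$$
By the Chernoff bound, the deviation at a fixed $z$ exceeds $\sqrt{L/N}$ with probability at most $2e^{-L}$. Take a union bound over the fewer than $2\sqrt N$ points $z\in(0,1)$ at which $\psi(z)$ is a multiple of $1/\sqrt N$. The deviation vanishes at $0$ and $1$. By monotonicity, all other points add at most $1/\sqrt N$. ∎

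**Lemma 4.** *Let $F,\tilde F$ be distribution functions on $[0,1]$ with $0\le\psi(F)-\psi(\tilde F)\le\eta$. Let $f$ be nondecreasing, with range of length at most $A$ and variance $\sigma^2$ under $F$. Then*
$$0\le\mathbb E_{\tilde F}f-\mathbb E_Ff\le4\eta\sigma\Big(1+\sqrt{\ln^+(1/\eta)}\Big)+5\eta^2A .$$

*Proof.* Let $G$ and $\tilde G$ be the distribution functions of $f$ under the two laws. Each set $\{f\le y\}$ is an initial interval, so $0\le\psi(G)-\psi(\tilde G)\le\eta$. Taylor's formula for $\sin^2$ gives
$$0\le G-\tilde G\le2\eta\sqrt{G(1-G)}+\eta^2 .$$
The difference of the means is $\int(G-\tilde G)\,dy\in[0,A]$, which settles the case $\eta\ge1$.

Let $\eta<1$ and put $\Pi(u)=\Pr_F[|f-\mathbb E_Ff|\ge u]$. Since $G(y)(1-G(y))\le\Pi(|y-\mathbb E_Ff|)$, the difference is at most $4\eta\int_0^A\sqrt{\Pi(u)}\,du+\eta^2A$. We split this integral into three parts.

- The range $[0,\sigma]$ contributes at most $\sigma$.
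- The range $[\sigma,\sigma/\eta]$ contributes at most $\sigma\sqrt{\ln(1/\eta)}$, by Cauchy–Schwarz and $\int_0^\infty u\Pi(u)\,du=\sigma^2/2$.
- The rest contributes at most $\eta A$, by Chebyshev's inequality. ∎

## B Proofs for the General Solution

*Proof of Lemma 1.* In DCB, let $W_0=0$ and $W_t=\min\{D,W_{t-1}+r_t-\ell\}$. Unrolling the recursion shows that (1) and (2) hold exactly when $W_t\ge0$ for all $t$. An admissible algorithm preserves this inequality.

In WCB, a window with no regular pull satisfies (3). In any other window, the gate condition at its last regular pull bounds the window's sum of $\mu_0-r$ by $D$. This is (3).

Conversely, suppose that on some $\nu$ an algorithm plays a regular arm at a closed gate with positive probability. Replace each $\nu_i$ by $(\nu_i+\delta_0)/2$. With positive probability, such a pull still occurs, and it and all regular pulls in any fixed number of following rounds return zero. In DCB the first such pull makes $W_t<0$. In WCB, the window that begins with the offending $j$ rewards violates (3). ∎

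*Proof of Lemma 2.* By induction, $V_j^\nu$ is nondecreasing in the state and in the arm distributions. Indeed, $r+V_{j-1}^\nu(\Phi(w,r))$ is nondecreasing in $r$ and $w$, and the set of allowed arms grows with $w$.

The sequence $\sup_wV_j^\nu$ is subadditive and $\inf_wV_j^\nu$ is superadditive. They differ by at most $H(\nu)$. By Fekete's lemma they have a common growth rate $g(\nu)$, and $jg(\nu)$ lies between them. Since $j\mu_0\le V_j^\nu\le j\mu_*$, part (a) follows.

For (b), let $h^+$ and $h^-$ be the pointwise limit superior and limit inferior of $V_j^\nu-jg(\nu)$. Both are nondecreasing, with range of length at most $H(\nu)$. Apply Fatou's lemma, in each direction, to $V_j^\nu=\mathcal T_\nu V_{j-1}^\nu$. The maximum is over finitely many arms, so both inequalities follow. Finally, shift each function to have infimum zero. ∎

## C Proofs for the Applications

*Proof of Theorem 2.* If $\Delta_0=0$, then $H(\nu)=0$. Otherwise, let $\pi$ be the policy that plays a fixed best arm whenever the gate is open.

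*Recovery cost.* Fix a horizon $j$ and run $\pi$ from a state $w$. Let $\tau$ be the minimum of $j$ and the first time the state equals $D$. Let $N_0$ count the default pulls up to $\tau$. Let $Z$ be the variable of Fact 1 for the best arm's rewards minus $\ell$, so that $\mathbb EZ\le1/(8\Delta_0)$.

Just before the last of these default pulls, the cap $D$ has not been reached and the state is below $\ell$. Hence $\beta(N_0-1)-Z<\ell$, and
$$\Delta_0\,\mathbb EN_0\le\frac{\Delta_0\mu_0+1/8}{\beta}\le\frac1\beta .$$
If $D=\infty$, this gives $j\mu_*-1/\beta\le V_j^\nu(w)\le j\mu_*$. Thus $H(\nu)\le1/\beta$ and $\kappa(\nu)=0$.

If $D$ is finite, continue optimally after $\tau$. Since $V^\nu_{j-\tau}(D)\ge V^\nu_j(D)-\tau\mu_*$,
$$V_j^\nu(w)\ge\mu_*\mathbb E\tau-\Delta_0\mathbb EN_0+\mathbb EV^\nu_{j-\tau}(D)\ge V_j^\nu(D)-1/\beta .$$
By monotonicity, $H(\nu)\le1/\beta$.

*Loss rate.* Run $\pi$ from state $D$, and put $p=e^{-8(\Delta_0+\beta)(D-\ell)}$. By Fact 1 and a union bound over starting times, the gate closes within $j$ rounds with probability at most $jp$. Thus $V_j^\nu(D)\ge j\mu_*-j^2p$, and Lemma 2(a) gives
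$$\kappa(\nu)\le jp+\frac1{\beta j}\qquad\text{for every }j\ge1. \tag{7}$$
If $p\le\beta^3$, the choice $j=\lceil\beta^{-2}\rceil$ gives $\kappa(\nu)\le3\beta$. Otherwise $\Delta_0(D-\ell)\le\ln(1/\beta)$, so $\kappa(\nu)\le\Delta_0\le\ln(e/\beta)/D$. Theorem 1 and Lemma 1 complete the proof. ∎

*Proof of Theorem 3.* A fresh state maximizes every $V_j^\nu$. For $j\ge n$, starting with $n$ default pulls gives
$$V_j^\nu(w')\ge n\mu_0+V^\nu_{j-n}(w)\ge V^\nu_j(w)-n\Delta_0 .$$
For $j<n$, use $j\mu_0\le V_j^\nu\le j\mu_*$. Now apply Theorem 1 with $H=\Sigma=n$ if $T\ge nK$, and use $\mathcal R_T\le T$ otherwise. ∎

*Proof of Theorem 4.* In WCB the all-default state is fresh, because its entries add zero to every sum in the gate condition. Hence $H(\nu)\le n\Delta_0$ and $H(\nu)\kappa(\nu)\le n\Delta_0^2$. If $D<4$, then $n<4/\beta$ and Theorem 1 suffices.

Let $D\ge4$ and $\theta=\ln(eT)/D$. The auxiliary DCB constraint implies (1). It also gives every full window a reward of at least $(\mu_0-\beta/2)n-D/2=\ell n$, so it implies (3). By Lemma 1, the first phase obeys the WCB gate. The whole algorithm is therefore safe.

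We bound the parameters in each phase.

- In the first phase, Theorem 2 applies to the auxiliary constraint. In (7) we have $p\le e^{-8\theta D/4}\le T^{-2}$, so $j=T$ gives $\kappa(\tilde\nu_t)\le3/(\beta T)$.
- In the second phase, $H(\tilde\nu_t)\le n\theta=\ln(eT)/\beta$ and $H(\tilde\nu_t)\kappa(\tilde\nu_t)\le n\theta^2=\ln^2(eT)/(\beta D)$.

By Remark 1, (6) holds with $H=\tilde O(1/\beta)$ and $\Sigma=\tilde O(1+1/(\beta D))$.

On $\mathcal E$, we have $\tilde g_t\ge\mu_*-3/(\beta T)$ in the first phase and $\tilde g_t\ge g(\nu)$ in the second. If $\Delta_0(\nu)\le\theta$, then $\mathrm{OPT}_T\le Tg(\nu)+n\theta$. If $\Delta_0(\nu)>\theta$, then on $\mathcal E$ the first phase never ends, and $\mathrm{OPT}_T\le T\mu_*$. In both cases $\mathrm{OPT}_T\le\mathbb E\sum_t\tilde g_t+\tilde O(1/\beta)$, and (6) gives the claim. ∎

## D Proofs for the Lower Bounds

### D.1 A Reduction for Monotone Constraints

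Fix arm 1 and call arms $2,\dots,K$ *candidates*. Write $\nu[Q]$ for the instance in which every candidate has law $Q$.

**Lemma 5.** *Let $K\ge3$. Let $P$ and $Q$ have the same finite support, with $Q$ stochastically larger than $P$ and $T\,\mathrm{KL}(P\|Q)\le(K-1)/32$. Put $Q'=(P+3Q)/4$, and let $\bar H$ bound the recovery costs of $\nu[Q]$ and $\nu[Q']$. Then every admissible algorithm has, on some instance,*
$$\mathcal R_T\ge\frac T2\big(g(\nu[Q])-g(\nu[Q'])\big)-3\bar H .$$

*Proof.* Give a uniformly random candidate $I$ the law $Q$, and give the other candidates the law $P$. Each resulting instance has $\mathrm{OPT}_T\ge Tg(\nu[Q])-\bar H$, since arm $I$ can replace every candidate.

Let $\tau$ be the first time some candidate has posterior probability above $3/4$. Let $\hat I$ be the posterior mode at time $\tau\wedge T$. Since $1/(K-1)\le1/2$,
$$\Pr[\hat I=I]\ge\frac1{K-1}+\frac14\Pr[\tau\le T].$$
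For an upper bound, we compare with $\nu[P]$ as in Auer et al. (2002). Let $T_i$ count the pulls of arm $i$. Pinsker's inequality, the chain rule and Jensen's inequality give
$$\Pr[\hat I=I]\le\frac1{K-1}+\frac1{K-1}\sum_{i\ge2}\sqrt{\tfrac12\,\mathbb E_{\nu[P]}[T_i]\,\mathrm{KL}(P\|Q)}\le\frac1{K-1}+\frac18 .$$
Thus $\Pr[\tau\le T]\le1/2$, and $\mathbb E[\tau\wedge T]\ge T/2$.

Given the observed history, a candidate's next reward has law $(1-\pi)P+\pi Q$, where $\pi$ is its posterior probability. This law is dominated by $Q'$ in rounds $t\le\tau$, and by $Q$ always. Hence Lemma 2(b) gives
$$\mathbb E\big[r_t+h^-(w_t)\mid\text{history},x_t\big]\le g+h^-(w_{t-1}),$$
where $(g,h^-)$ belongs to $\nu[Q']$ for $t\le\tau$ and to $\nu[Q]$ afterwards. Summing over the two periods, the expected reward is at most
$$g(\nu[Q'])\,\mathbb E[\tau\wedge T]+g(\nu[Q])\,\mathbb E[T-\tau\wedge T]+2\bar H .$$
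Subtracting this from the bound on $\mathrm{OPT}_T$ proves the lemma. ∎

### D.2 A Ceiling on the Reward

Let $D$ be finite. Put $B=D-\ell$ in DCB and $B=D-\mu_0$ in WCB, and let $s_0=\min\{\mu_0,1-\mu_0\}$. Choose an integer $k\ge0$ and a step size $s\in[s_0/2,s_0]$ with
$$b:=B-ks\in[0,s/2].$$
If $B\le s_0/2$, take $k=0$ and $s=s_0$. Otherwise take $k=\lceil B/s_0\rceil$ and $s=B/k$. Since $D\ge\mu_0/2$, we have $k+2=O(D)$.

Let $\mathrm{Tri}(u,d)$ be the law that pays $\mu_0+s$ with probability $u$, pays $\mu_0-s$ with probability $d$, and pays $\mu_0$ otherwise.

**Lemma 6.** *Let $\beta\le s$ and $q\in(0,1)$. Suppose each regular arm either has the form $\mathrm{Tri}(u,qu)$ or is a constant in $[\mu_0,\mu_0+s]$. Let $N'$ count the pulls of the constant regular arms. Then every safe algorithm satisfies*
$$\mathbb E\sum_{t\le T}r_t\le\big(\ell+4\beta q^{-(k+1)}\big)T+C'(1+\mathbb EN'),$$
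*where $C'$ depends on $q$, $k$ and $s$ but not on $T$.*

*Proof.* Define the depth and the overflow by
$$y_0=0,\qquad y_t=(y_{t-1}+\ell-r_t)^+,\qquad o_t=(r_t-\ell-y_{t-1})^+ .$$
Then $\sum_{t\le T}(r_t-\ell)\le\sum_{t\le T}o_t$. Also, $y_t$ is the largest sum of $\ell-r$ over a possibly empty interval ending at $t$.

A regular pull in round $t$ requires $y_{t-1}\le B$. In DCB this follows from $y_{t-1}\le D-w_{t-1}$. In WCB, split an interval ending at $t-1$ into full windows followed by a piece shorter than $n$. The full windows contribute at most zero by (3), and the last piece at most $B$ by the gate condition. By induction,
$$z_t:=y_{t-1}+\mu_0-r_t\in[-s,B+s],\qquad y_t=(z_t-\beta)^+ .$$

Let $\phi(y)=\int_{-\infty}^y q^{-\lceil(z-b)/s\rceil}\,dz$. This function satisfies $\phi(y+s)=\phi(y)/q$. Its slope is $1$ on $(-s/2,0)$ and at most $q^{-(k+1)}$ below $B+s$.

The scaling identity gives $\mathbb E_t\phi(z_t)=\phi(y_{t-1})$ for every arm $\mathrm{Tri}(u,qu)$, and the same holds for the default arm. For a constant regular arm, $\phi(z_t)\ge\phi(y_{t-1})-sq^{-(k+1)}$. Moreover $o_t\le s+\beta\le2s$, so
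$$\phi(y_t)\ge\phi(z_t-\beta)+\min\{o_t,s/2\}\ge\phi(z_t)-\beta q^{-(k+1)}+o_t/4 .$$
Sum over $t$, take expectations, and use that $\phi(y_T)$ is bounded. ∎

### D.3 Proof of Theorem 6

Take $q=(k+1)/(k+2)$, so that $q^{-(k+1)}\le e$. Let arm 1 be $\mathrm{Tri}(1/8,q/8)$, whose mean is $\mu_0+s/(8(k+2))$. Let every other regular arm pay the constant $\mu_0+s/(16(k+2))$.

If all rewards are at least $\mu_0$, the gate is open in every round $t\ge1/\alpha$. Playing a constant arm from then on proves the first claim. For small $c$ we have $\beta\le s$, and Lemma 6 proves the second claim because $\ell+4e\beta\le\mu_0+10\beta$. ∎

### D.4 Proof of Theorem 5

Fix a safe algorithm, and let $\mathcal R$ be the supremum of its regret over all instances.

**Step 1: the term $K/\beta$.** Let one uniformly random arm always pay $1$, and let the other regular arms always pay $0$. Every safe algorithm plays the default arm in rounds $t<1/\alpha$. The benchmark earns $1$ in all later rounds.

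On the all-zero instance, (1) permits at most $\alpha t$ regular pulls by round $t$. By coupling with that instance, the good arm is found by round $t$ with probability at most $\alpha t/K$. Each round with $1/\alpha\le t\le\min\{T,2K/(3\alpha)\}$ therefore costs at least $(1-\mu_0)/3$. Since $K\ge3$ and $T\ge2/\alpha$,
$$\mathcal R\ge c\min\{T,K/\beta\}\ge c'/\beta. \tag{8}$$

**Step 2: the term $\sqrt{KT}$.** Let $\epsilon=\frac1{16}\min\{1,\sqrt{K/T}\}$. Let $P$ and $Q$ be supported on $\{\mu_0,1\}$, with masses $1/2$ and $1/2+\epsilon$ at $1$. Give arm 1 the law $P$. Then $\mathrm{KL}(P\|Q)\le4\epsilon^2$.

Apply Lemma 5 to the constraint whose gate is always open, for which $\bar H=0$ and $g=\mu_*$. On one of the instances in its proof,
$$T\mu_*-\mathbb E\sum_tr_t\ge(1-\mu_0)T\epsilon/8 .$$
All rewards there are at least $\mu_0$, so $\mathrm{OPT}_T\ge T\mu_*-1/\alpha$ under the actual constraint. Using (8) to absorb $1/\alpha$, we obtain $\mathcal R\ge c\min\{T,\sqrt{KT}\}$.

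**Step 3: parameters for the main term.** If $D=\infty$ or $256\beta/s\ge1/(e(k+2))$, then $1/(\beta D)=O(1)$ and Steps 1 and 2 finish the proof. Otherwise $\beta\le s$, and by continuity there is $q\in(0,\frac{k+1}{k+2})$ with
$$(1-q)\,q^{k+1}=256\beta/s .$$
Put $a=1-q$, $m=\lceil1/(4a)\rceil$ and $\lambda=\ln(e/\beta)$. Then
$$a>\frac1{k+2}\ge\frac cD,\qquad m\le\frac5{4a},\qquad 2(m-1)\le k,\qquad q^{2(m-1)}\ge\frac12,\qquad aD\le\lambda. \tag{9}$$
The third inequality follows from $4(m-1)<k+2$, and the fourth from Bernoulli's inequality. The fifth uses $D\le k+2$ and $a(k+1)\le\ln q^{-(k+1)}\le\ln(1/\beta)$.

Let $R=\lceil s/\beta\rceil$ in DCB and $R=\lceil n/m\rceil$ in WCB. Put $M=256\max\{1,\beta R/s\}$. In DCB, $M\le512$. In WCB, $\beta R\le4aD+\beta$, so $M=O(\lambda)$.

Let arm 1 be $\mathrm{Tri}(1/8,q/8)$. Define
$$Q_d=\mathrm{Tri}(q^k/8,\,d),\qquad G(d)=g(\nu[Q_d]),\qquad d_0=\frac{q^{k+1}}8=\frac{32\beta}{sa},\qquad d_1=d_0M^{-1/m}.$$
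Lemma 6 gives
$$G(d_0)\le\ell+4\beta q^{-(k+1)}\le\mu_0+sa/64. \tag{10}$$

**Step 4: a good policy at $d_1$.** The gain does not depend on the initial state. We start from $w=D$ in DCB, and from the all-default state in WCB.

Put $k'=k-m+1$. The policy keeps an integer level, initially $0$. A reward $\mu_0-s$ raises the level by one. A reward $\mu_0+s$ lowers it by one, unless it is already $0$. The actions are:

- at levels $0,\dots,k'-m$, play arm 1;
- at the $m$ levels $k'-m+1,\dots,k'$, play a candidate;
- at level $k'+1$, play the default arm $R$ times, then reset the level to $k'$.

*Admissibility.* In DCB, induction shows that $D-w$ is at most $s$ times the level. Regular pulls thus occur only when $D-w\le ks\le B$.

In WCB, consider at most $n-1$ consecutive rounds ending just before a regular pull. Their sum of $(\mu_0-r)/s$ is at most the final level, minus the initial level, plus the number of resets. If the rounds begin during a wait, the initial level is positive and offsets that wait's reset. The sum is therefore at most
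$$k'+\lfloor(n-1)/R\rfloor\le k'+m-1=k,$$
so the gate is open.

*Gain.* Divide time into cycles, each ending with a reward $\mu_0+s$ at level $0$. The cycles are i.i.d. with finite mean length. Let $f_j$ be the expected number of moves from level $j$ to level $j+1$ in a cycle, and put $f_{-1}=1$.

Suppose the arm at level $j$ is $\mathrm{Tri}(u,d)$. Crossings between adjacent levels balance in each cycle. Hence the expected time at level $j$ is $f_{j-1}/u$, and $f_j=f_{j-1}d/u$. It follows that $f_j\le q^{j+1}$ and, by (9),
$$f_{k'}=q^{k'+1}/M\le2q^{k+1}/M .$$
The expected time per cycle is then at most:

- $8\sum_{j\ge0}q^j=8/a$ on arm 1;
- $8mq^{-2(m-1)}\le20/a$ on the candidate;
- $Rf_{k'}\le2/a$ on the default arm.

The expected sum of $r-\mu_0$ over a cycle is $s(1-f_{k'})\ge15s/16$. By the renewal-reward theorem,
$$G(d_1)\ge\mu_0+sa/32. \tag{11}$$

**Step 5: two close laws with different gains.** Divide $[d_1,d_0]$ into $J$ intervals of equal length $\delta$. Since $1-M^{-1/m}\le(\ln M)/m$, we have $\delta\le4ad_0(\ln M)/J$. By (10) and (11), some interval $[d,d+\delta]$ satisfies
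$$G(d)-G(d+\delta)\ge\frac{sa}{64J}.$$
Take $Q=Q_d$ and $P=Q_{d+4\delta}$. The latter is a valid law because $d+4\delta\le4d_0\le1/2$. Then $Q$ dominates $P$, and $(P+3Q)/4=Q_{d+\delta}$. Bounding KL by $\chi^2$ and using $d_1\ge d_0/M$,
$$\mathrm{KL}(P\|Q)\le\frac{32\delta^2}{d_1}=O\Big(\frac{a\beta M\ln^2M}{J^2}\Big).$$

If $Ta\beta<K$, then $\sqrt{KT/(\beta D)}=O(\sqrt{KTa/\beta})=O(K/\beta)$, and Steps 1 and 2 finish the proof. Otherwise, choose $J=\lceil C\sqrt{Ta\beta M/K}\,\ln M\rceil$ with $C$ large enough for Lemma 5. Since $a\ge c/D$, that lemma gives
$$\mathcal R+3\bar H\ge\frac{Tsa}{128J}\ge\frac{c}{\sqrt M\ln M}\sqrt{\frac{KT}{\beta D}} . \tag{12}$$

In DCB, $M\le512$, and $\bar H\le1/\beta=O(\mathcal R)$ by (8). Hence $\mathcal R\ge c\sqrt{KT/(\beta D)}$.

In WCB, both $\nu[Q_d]$ and $\nu[Q_{d+\delta}]$ have $\Delta_0\le a+1-M^{-1/m}=O(a\ln M)$. By Theorem 3, (9) and (8), we may take
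$$\bar H=O(na\ln M)=O(\lambda\ln M/\beta)=O(\mathcal R\,\lambda\ln M).$$
Since $M=O(\lambda)$, inequality (12) gives $\mathcal R\ge c\lambda^{-2}\sqrt{KT/(\beta D)}$.

Combining these bounds with Steps 1 and 2 proves the theorem. ∎
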